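\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ob}{\overline{\Omega}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Fixed-Time Control of Heat Equations without Overshoot on a Smooth Hypersurface}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonovershooting controllers for integrator chains use one barrier function for each derivative of the output below the relative degree. We study fixed-time nonovershooting control of heat equations, where the relative degree is infinite and the output may be the temperature of a whole surface. The plant is a semilinear heat equation on a bounded smooth domain of any dimension, with insulated boundary, a nonlinearity of growth $o(|z|\ln^{3/2}|z|)$, and an actuator on an open subset. Overshoot is forbidden on a compact set $\Sigma$ contained in the union of the boundary and a smooth closed interior hypersurface. We prove that all continuous states that are strictly safe on $\Sigma$ can be steered exactly to the setpoint, in any given time and without overshoot, if and only if every connected component of the complement of $\Sigma$ meets the actuator. The input is bounded and open-loop. The geometric assumption on $\Sigma$ cannot be dropped: the criterion fails for a suitable convergent sequence of points. For a linear rod, actuated at one end and protected at the other, we also construct a continuous time-invariant nonovershooting stabilizer, tuned to the initial state and the deadline, and a fixed-time safety filter.
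\end{abstract}

\section{Introduction}

A nonovershooting controller must bring a plant to a setpoint while an output stays on one side of its target value. The setpoint thus lies on the boundary of the safe set, and the safety margin necessarily tends to zero. Krstic and Bement \cite{KB} solved the exponential version of this problem for strict-feedback systems. Their construction is closely related to control barrier functions \cite{Ames} and underlies the prescribed-time safety filters of \cite{Abel}. Polyakov and Krstic \cite{PK} showed that an integrator chain can be stopped in a fixed time without overshoot, and derived fixed-time safety filters from this result. They later treated multi-input linear systems \cite{PK2}.

The design of \cite{PK} differentiates the output until the input appears. If the input reaches the output by diffusion, it never appears. Safe controllers are known for some one-dimensional parabolic plants, such as the Stefan model \cite{KK} and an ODE actuated through a parabolic equation \cite{JW}. To our knowledge, these designs do not bring the state to the setpoint in finite time. In this paper we ask on which sets a diffusion process can be kept from overshooting while it is brought exactly to rest by a deadline.

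\subsection{Nonovershooting control of diffusion}

Without constraints, the heat equation can be steered to zero in any time from any open set \cite{FI,LR}. The same holds for slightly superlinear equations \cite{FZ}. Known results under sign constraints point in the opposite direction. A constraint on the whole state, or on a Dirichlet input, forces a positive waiting time even when the target is strictly admissible \cite{LTZ,PZ}. If the target is zero and the state must remain nonnegative on an unactuated ball, the strong maximum principle prevents a positive state from ever arriving.

We show that smooth hypersurfaces behave differently. There is no waiting time, and the only obstruction is that the protected set may screen off a region from the actuator (Theorem \ref{thm:main}). For instance, an arbitrarily small interior actuator can bring a body exactly to its setpoint, arbitrarily fast, while no point of its insulated surface overshoots.

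The closest results concern tracking. For linear one-dimensional plants and for cylinders, flatness parametrizes solutions by their traces at the insulated end \cite{LMR,MRR}. For a rod, an open-loop nonovershooting input can be assembled from this parametrization and a positive Gevrey bump function. In general domains, B\'arcena-Petisco and Zuazua \cite{BZ} prove approximate tracking of a boundary flux in $L^2$ for the linear heat equation, and list simultaneous tracking and null control as an open problem. A small absolute tracking error does not prevent overshoot, because the reference itself tends to zero. What is needed is a pointwise error that stays small \emph{relative to the vanishing reference} up to the final instant. Theorem \ref{thm:track} provides this together with exact null control. It answers a relative-error version of the question in \cite{BZ}, for interior actuation and temperature traces.

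The proof has two parts. First, the output is made to follow the reference by solving the equation in a layer around the protected set, whose width shrinks to zero at the deadline. Second, the defect outside the layer is removed by a control whose Carleman weight has a ridge along the protected set. The layer is thin enough for the maximum principle to apply, and thick enough for the weight to suppress the effect of the defect on the output.

The construction of the weight, the use of two reflected weights, and the variational definition of the control follow Fursikov and Imanuvilov \cite{FI}. Piecewise smooth weights have been used for material interfaces in \cite{DOP}. The growth condition and the fixed-point step come from \cite{FZ}. The unconstrained problem has recently been solved for faster growth \cite{N1,N2}, which we do not cover.

\subsection{Stabilizers and safety filters}

The controls just described are open-loop. For a linear rod we obtain feedback laws as well. Backstepping \cite{SK} with increasing gains is known to give finite-time convergence \cite{CN,PCR,Esp}. We observe that the backstepping transformations form a positive semigroup in the gain. They therefore define nested invariant cones that exhaust the interior of the safe set, and raising the gain never destroys safety. This is an infinite-dimensional counterpart of the mechanism in \cite{PK}. As in \cite{PK,PEP}, we define the gain implicitly as a function of the state.

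The resulting stabilizer yields a filter that is fixed-time safe in the sense of \cite{PK}: it keeps the plant safe, and it cannot override the nominal input for a time $T$ without the boundary of the safe set being reached.

\subsection{Contributions and organization}

Under the assumptions of Section \ref{sec:problem}, we obtain
\begin{enumerate}
\item a necessary and sufficient condition for open-loop fixed-time nonovershooting control of a semilinear heat equation in any dimension, for protected sets lying in a smooth hypersurface;
\item counterexamples for protected sets without this property;
\item a nonovershooting stabilizer and a fixed-time safety filter for a linear rod.
\end{enumerate}
Section \ref{sec:prelim} introduces weighted null controls. Section \ref{sec:main} proves the criterion and its limits. Section \ref{sec:rod} treats feedback, Section \ref{sec:ex} gives examples, and Section \ref{sec:con} concludes. The Carleman estimate and the other auxiliary results are proved in Section \ref{sec:app}.

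\subsection{Notation}
\begin{itemize}
\item $\Omega\subset\R^n$, $n\ge1$, is a bounded connected open set with $C^\infty$ boundary and outer normal $\nu$, and $Q=(0,T)\times\Omega$.
\item $\one_E$ is the indicator of a set $E$. The norms $\|\cdot\|_\infty$ and $\|\cdot\|_2$ are those of $L^\infty$ and $L^2$.
\item $W^{2,1}_p$ is the parabolic Sobolev space with two space derivatives and one time derivative in $L^p$.
\item $c$ and $C$ are positive constants that may change from line to line.
\end{itemize}
We use the comparison principle, the strong maximum principle, and the H\"older and $L^p$ estimates for the heat operator \cite{LSU,Lie}.

\section{Problem statement}\label{sec:problem}

Let $\omega\subset\Omega$ be nonempty and open. The plant is
\begin{equation}\label{eq:plant}
z_t=\Delta z+f(x,z)+\one_\omega u\ \text{ in }Q,\qquad
\partial_\nu z=0\ \text{ on }\partial\Omega,\qquad z(0)=z_0\in C(\Ob).
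\end{equation}
We assume throughout that $f$ and $f_z$ are continuous on $\Ob\times\R$ and that
\begin{equation}\label{eq:f}
f(x,0)=0,\qquad \max_{x\in\Ob}|f(x,z)|=o\big(|z|\ln^{3/2}|z|\big)\quad\text{as }|z|\to\infty .
\end{equation}
Any other continuous steady state can be moved to zero without affecting these assumptions. For $u\in L^\infty(Q)$, a solution is a function $z\in C(\overline Q)$ that satisfies the variation of constants formula for the Neumann heat semigroup. It is unique and belongs to every $W^{2,1}_p$, $p<\infty$, away from $t=0$. The uncontrolled solution may blow up.

Let $\Sigma\subset\Ob$ be a nonempty compact set, called the \emph{protected set}. A state is safe if it is nonnegative on $\Sigma$. The sign convention of \cite{PK} is obtained by replacing $z$ with $-z$. We call $u\in L^\infty(Q)$ a \emph{nonovershooting control} for $z_0$ and $T$ if
\begin{itemize}
\item[1)] the solution exists on $[0,T]$ and $z(T)=0$ in $\Omega$;
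\item[2)] $z(t,x)\ge0$ for all $t\in[0,T]$ and $x\in\Sigma$.
\end{itemize}
After time $T$ the zero input keeps the plant at rest. No a priori limit is imposed on the size of $u$.

Our aim is to decide when such a control exists for every $T>0$ and every $z_0$ that is positive on $\Sigma$. Two conditions appear in the answer.
\begin{itemize}
\item[(S)] $\Sigma\subset\partial\Omega\cup S$, where $S\subset\Omega$ is a compact embedded $C^\infty$ hypersurface without boundary. It may be empty or disconnected. For $n=1$ it is a finite set.
\item[(G)] Every connected component of $\Omega\setminus\Sigma$ intersects $\omega$.
\end{itemize}
Condition (S) admits the whole boundary, all finite sets, and arbitrary compact pieces of closed interior surfaces.

\section{Preliminaries: Weighted null controls}\label{sec:prelim}

The two lemmas of this section are proved in the Appendix.

\begin{lemma}\label{lem:geo}
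Under (S) and (G), the hypersurface $S$ can be chosen so that every component $D$ of $\Omega\setminus S$ intersects $\omega$. Put $\Gamma=\partial\Omega\cup S$ and $d(x)=\operatorname{dist}(x,\Gamma)$. There are then an open set $\omega_0$ with $\overline{\omega_0}\subset\omega\setminus S$ and a Lipschitz function $\eta$ on $\Ob$ such that
\begin{itemize}
\item $\eta=d$ near $\Gamma$, and $\eta>0$ outside $\Gamma$;
\item for each $D$, the restriction of $\eta$ to $\overline D$ is smooth and has no critical point outside $\omega_0$.
\end{itemize}
\end{lemma}

Whenever (S) and (G) hold, we fix these objects. Fix also $\theta\in[1/2,1)$, a number $\overline T>0$, and a smooth nonincreasing function $\vartheta:(0,\infty)\to[1,\infty)$ with $\vartheta(\rho)=\rho^{-2}$ near $0$ and $\vartheta(\rho)=1$ for $\rho\ge1$. For a large parameter $s$, put $\ell=s^{-\theta}$. For $T\in[2\ell,\overline T]$ define
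\begin{equation}
\tau(t)=s\,\vartheta\big(\min\{t,T-t\}/\ell\big),\qquad 0<t<T .
\end{equation}
This function is smooth, equals $s$ on $[\ell,T-\ell]$, and tends to infinity at both ends. Since $|\vartheta'|\le C\vartheta^{3/2}$, $|\vartheta''|\le C\vartheta^2$ and $\theta\ge1/2$,
\begin{equation}\label{eq:tau}
\tau\ge s,\qquad|\tau'|\le C\tau^{1+\theta},\qquad|\tau''|\le C\tau^{1+2\theta}.
\end{equation}
In all estimates involving $\tau$, constants are independent of $s$ and of $T\in[2\ell,\overline T]$. The symbol $o(1)$ denotes a quantity that tends to zero uniformly as $s\to\infty$.

For $\kappa\ge1$, let
\begin{equation}
\alpha_0=e^{\kappa\max\eta},\qquad \alpha(x)=\alpha_0+1-e^{\kappa\eta(x)},\qquad \varphi(t,x)=\tau(t)\alpha(x).
\end{equation}
The function $\alpha$ has a ridge along $\Gamma$:
\begin{equation}\label{eq:ridge}
\alpha=\alpha_0\ \text{ on }\Gamma,\qquad 1\le\alpha(x)\le\alpha_0-c\,d(x)\ \text{ on }\Ob .
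\end{equation}
For $a\in L^\infty(Q)$ write $L=\partial_t-\Delta-a$, and put $m=(n+5)/2$.

\begin{lemma}\label{lem:control}
There are $\kappa,\mu,s_0,C>0$ with the following property. Let $s\ge s_0$, $\|a\|_\infty\le\mu s^{3/2}$ and $e^\varphi F\in L^\infty(Q)$. Then there is $u\in L^\infty(Q)$ such that the solution of
\[
LR=F+\one_\omega u,\qquad\partial_\nu R=0,\qquad R(0)=0
\]
satisfies $R(T)=0$ and
\begin{equation}\label{eq:pointwise}
|R|+|u|\le C\tau^me^{-\varphi}\,\|e^\varphi F\|_\infty\quad\text{on }(0,T)\times\Ob .
\end{equation}
\end{lemma}

From now on $\kappa$ and $\mu$ are fixed by this lemma.

\section{Fixed-time control without overshoot}\label{sec:main}

We first show, for a linear plant, that a source can be compensated so that it is almost invisible on $\Gamma$. We then pass to the nonlinear plant and prove the criterion.

\subsection{Linear design in a shrinking layer}

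The output will be brought to zero along the profile
\begin{equation}\label{eq:g}
g(t)=\big(\tau(t)/s\big)^m e^{-\alpha_0(\tau(t)-s)},\qquad g(0)=g(T)=0 .
\end{equation}
For $s\ge m$ we have $0<g\le1$ on $(0,T)$ and $g=1$ on $[\ell,T-\ell]$, and $g$ is nonincreasing on $[T-\ell,T]$. By \eqref{eq:tau},
\begin{equation}\label{eq:gprime}
|g'|\le C\tau^{1+\theta}g .
\end{equation}

\begin{lemma}\label{lem:layer}
Assume (S) and (G). For all $K>0$ and $\eps\in(0,1]$ there is $s_1$ such that the following holds for $s\ge s_1$. Let $\|a\|_\infty\le\mu s^{3/2}$, and let $F_0$ be measurable with
\begin{equation}\label{eq:F0}
F_0=0\ \text{ for }t\le\ell,\qquad|F_0|\le K\tau^{1+\theta}g\ \text{ in }Q .
\end{equation}
Then there are $w\in C(\overline Q)$ and $u\in L^\infty(Q)$ such that
\begin{gather}
Lw=F_0+\one_\omega u,\qquad\partial_\nu w=0,\qquad w(0)=w(T)=0,\label{eq:w1}\\
\|w\|_\infty\le e^{\alpha_0s},\qquad\|u\|_\infty\le e^{\alpha_0s},\qquad|w|\le\eps g\ \text{ on }[0,T]\times\Gamma .\label{eq:w2}
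\end{gather}
\end{lemma}

\begin{proof}
1) Define the width $\delta(t)=\tau(t)^{-(3+\theta)/4}$, the layer $E=\{(t,x):d(x)<\delta(t)\}$, and its complement $E'$. Since $\theta<1$,
\begin{equation}\label{eq:scales}
\tau^{1+\theta}=o(1)\,\delta^{-2},\qquad\delta^{-2}=o(1)\,\tau^2,\qquad\tau\delta=\tau^{(1-\theta)/4}.
\end{equation}
Put $\tilde a=a-g'/g$. By \eqref{eq:gprime} and $1+\theta\ge3/2$, we have $|\tilde a|\le C\tau^{1+\theta}$. Let $Y=0$ for $t\le\ell$, and for $\ell<t<T$ let $Y$ solve
\begin{equation}\label{eq:Y}
Y_t-\Delta Y=\one_E\,(\tilde aY+F_0/g)-\one_{E'}\,\tau^2Y,\qquad\partial_\nu Y=0 .
\end{equation}
This is a linear equation whose coefficients are bounded on $[\ell,T']\times\Omega$ for every $T'<T$. Hence $Y$ is well defined and continuous.

2) We claim that $|Y|\le\eps/2$. Take a smooth even function $\psi:\R\to[1/4,1]$ with $\psi(\rho)=1-\rho^2/2$ for $|\rho|\le1$ and $\psi(\rho)=1/4$ for $|\rho|\ge2$. Set
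\[
\overline Y(t,x)=\tfrac\eps2\,\psi\big(d(x)/\delta(t)\big).
\]
For large $s$, the set $\{d\le2\delta\}$ lies in a fixed tubular neighborhood of $\Gamma$, in which the signed distance is smooth. Since $\psi$ is even, $\overline Y$ is smooth across $S$ and $\partial_\nu\overline Y=0$ on $\partial\Omega$. In that neighborhood, off $\Gamma$, we have $|\nabla d|=1$ and $|\Delta d|\le C$. Also $|\delta'|/\delta\le C\tau^\theta$. Therefore
\[
\overline Y_t-\Delta\overline Y=\tfrac\eps2\,\delta^{-2}\big(-\psi''(d/\delta)+o(1)\big).
\]
By \eqref{eq:scales}, for large $s$ this gives
\begin{align*}
\overline Y_t-\Delta\overline Y&\ge\tfrac\eps4\delta^{-2}\ge|\tilde a|\overline Y+|F_0|/g&&\text{in }E,\\
\overline Y_t-\Delta\overline Y&\ge-C\eps\delta^{-2}\ge-\tau^2\overline Y&&\text{in }E'.
\end{align*}
Thus $\overline Y$ is a supersolution and $-\overline Y$ is a subsolution of \eqref{eq:Y}. The claim follows by comparison.

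3) Since $L(gY)=g(Y_t-\Delta Y-\tilde aY)$, the defect of $gY$ is
\[
F:=F_0-L(gY)=\one_{E'}\big(F_0+g(\tau^2+\tilde a)Y\big).
\]
It vanishes in the layer and satisfies $|F|\le C(1+K)\tau^2g$. On $E'$, \eqref{eq:ridge} and \eqref{eq:scales} give $\varphi\le\alpha_0\tau-c\tau^{(1-\theta)/4}$. Hence, by \eqref{eq:g},
\[
\|e^\varphi F\|_\infty\le C(1+K)\,s^{-m}e^{\alpha_0s}\sup_{\rho\ge s}\rho^{m+2}e^{-c\rho^{(1-\theta)/4}}=o(1)\,s^{-m}e^{\alpha_0s}.
\]
Lemma \ref{lem:control} provides $R$ and $u$ with
\[
|R|+|u|\le o(1)\,(\tau/s)^me^{\alpha_0s-\alpha\tau}.
\]
On $\Gamma$ the right-hand side equals $o(1)g$. Everywhere it is at most $o(1)e^{\alpha_0s}$, because $\alpha\ge1$ and $(\tau/s)^me^{-\tau}\le1$. For large $s$, the function $w=gY+R$, extended by zero to $t=T$, therefore satisfies \eqref{eq:w1} and \eqref{eq:w2}.
\end{proof}

\subsection{Tracking down to zero for the nonlinear plant}

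\begin{theorem}[Null control with a small relative tracking error]\label{thm:track}
Assume \eqref{eq:f}, (S) and (G). Let $T>0$, $\eps\in(0,1]$ and $z_0\in C(\Ob)$, and let $y\in C([0,T]\times\Sigma)$ satisfy $y(0,\cdot)=z_0|_\Sigma$.
\begin{itemize}
\item There are $u\in L^\infty(Q)$ and a smooth nonincreasing function $\chi:[0,T]\to[0,1]$, equal to $1$ on $[0,\max\{0,T-\eps\}]$ and vanishing only at $T$, such that the solution of \eqref{eq:plant} exists on $[0,T]$ and
\begin{equation}\label{eq:track}
z(T)=0\ \text{ in }\Omega,\qquad|z(t,x)-\chi(t)y(t,x)|\le\eps\chi(t)\ \text{ on }[0,T]\times\Sigma .
\end{equation}
\item Let $y(t,\cdot)\equiv z_0|_\Sigma$ and $\gamma>1$. If $T$ is small enough, depending on $\gamma$, $\eps$, $z_0$, $\Sigma$ and the plant, then $u$ can be chosen with $\|u\|_\infty\le\exp(T^{-\gamma})$.
\end{itemize}
\end{theorem}

\begin{proof}
1) We first construct a reference state. Let $Z$ be the uncontrolled solution starting at $z_0$. Choose $t_1\in(0,T/2)$ such that $Z$ exists on $[0,2t_1]$ and $|Z-y|\le\eps/2$ on $[0,2t_1]\times\Sigma$. Choose $\hat y\in C^\infty(\overline Q)$ with $\partial_\nu\hat y=0$ and $|\hat y-y|\le\eps/2$ on $[0,T]\times\Sigma$. To obtain it, extend $y$ continuously, mollify in time, and apply the Neumann heat semigroup for a short time.

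Let $\zeta(t)$ increase smoothly from $0$ for $t\le t_1$ to $1$ for $t\ge2t_1$, and put
\[
z^*=(1-\zeta)Z+\zeta\hat y,\qquad h=z^*_t-\Delta z^* .
\]
Both functions are bounded. Moreover $z^*(0)=z_0$, $\partial_\nu z^*=0$, $h=f(x,z^*)$ for $t\le t_1$, and $|z^*-y|\le\eps/2$ on $[0,T]\times\Sigma$.

2) Take $\overline T=T$, and let $s$ be so large that $\ell\le\min\{t_1,\eps\}$. Set $\chi=1$ on $[0,\ell]$ and $\chi=g$ on $[\ell,T]$. Then $\chi$ has the stated properties and $g\le\chi$. The function $z=\chi z^*+w$ solves the differential equation in \eqref{eq:plant} exactly when
\[
w_t-\Delta w-a[w]w=F_0+\one_\omega u,
\]
where
\[
a[w]=\int_0^1f_z(x,\chi z^*+\rho w)\,d\rho,\qquad F_0=f(x,\chi z^*)-\chi h-\chi'z^* .
\]
The source $F_0$ vanishes for $t\le\ell$. Since $f(x,0)=0$, we have $|f(x,\chi z^*)|\le C\chi$. Together with \eqref{eq:gprime}, this gives \eqref{eq:F0} with a constant $K$ independent of $s$.

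Let $\mathcal B$ be the closed ball of radius $e^{\alpha_0s}$ in $C(\overline Q)$. For $w\ne0$ we have
\[
a[w]=\frac{f(x,\chi z^*+w)-f(x,\chi z^*)}{w},
\]
and $\chi z^*$ is bounded independently of $s$. By \eqref{eq:f}, for each $\beta>0$ there is therefore $C_\beta$ such that $|a[w]|\le C_\beta+\beta\ln^{3/2}(2+|w|)$. Choosing first $\beta$ small and then $s$ large, we obtain
\begin{equation}\label{eq:abound}
\|a[w]\|_\infty\le\mu s^{3/2}\qquad\text{for all }w\in\mathcal B .
\end{equation}

3) Fix $s$ so large that \eqref{eq:abound} holds and Lemma \ref{lem:layer} applies with $\eps/2$ in place of $\eps$. For $\tilde w\in\mathcal B$, let $\Psi(\tilde w)\subset\mathcal B$ be the set of all $w$ that satisfy \eqref{eq:w1} and \eqref{eq:w2} for some $u$, with $a=a[\tilde w]$ and with $\eps/2$. This set is nonempty and convex.

All these functions $w$ solve the Neumann heat equation with zero initial value and uniformly bounded right-hand sides. By the H\"older estimates, they lie in one compact convex subset of $\mathcal B$. The graph of $\Psi$ is closed. Indeed, if $\tilde w_j\to\tilde w$ and $w_j\to w$ uniformly, with $w_j\in\Psi(\tilde w_j)$, then $a[\tilde w_j]\to a[\tilde w]$ uniformly. A subsequence of the inputs converges weak-$*$, and we can pass to the limit in the variation of constants formula and in \eqref{eq:w2}.

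The Kakutani--Fan theorem states that a map with closed graph and nonempty convex values, from a compact convex subset of a Banach space into itself, has a fixed point. Thus some $w$ belongs to $\Psi(w)$. Then $z=\chi z^*+w$ solves \eqref{eq:plant}, $z(T)=0$, and on $\Sigma\subset\Gamma$
\[
|z-\chi y|\le\chi|z^*-y|+|w|\le\tfrac\eps2\chi+\tfrac\eps2g\le\eps\chi .
\]

4) For the second assertion, choose $\theta\in[1/2,1)$ with $1/\theta<\gamma$. Choose $\overline T\le\eps$ such that $Z$ exists and $|Z-z_0|\le\eps/2$ on $[0,\overline T]\times\Ob$. For $T\le\overline T$ take $z^*=Z$ and $s=(2/T)^{1/\theta}$, so that $T=2\ell$. The constants $K$ and $C_\beta$ do not depend on $T$, and $F_0=0$ for $t\le\ell$. Steps 2) and 3) therefore apply for all small $T$. They give
\[
\|u\|_\infty\le\exp\big(\alpha_0(2/T)^{1/\theta}\big)\le\exp(T^{-\gamma}).\qedhere
\]
\end{proof}

\subsection{Which sets can be protected}

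\begin{theorem}[Criterion for fixed-time nonovershooting control]\label{thm:main}
Assume \eqref{eq:f} and (S). The following statements are equivalent.
\begin{itemize}
\item[a)] Every connected component of $\Omega\setminus\Sigma$ intersects $\omega$.
\item[b)] For every $T>0$ and every $z_0\in C(\Ob)$ that is positive on $\Sigma$, there is $u\in L^\infty(Q)$ such that $z(T)=0$ in $\Omega$ and $z>0$ on $[0,T)\times\Sigma$.
\item[c)] A nonovershooting control exists for some $T>0$ and some $z_0\in C(\Ob)$ that is positive on $\Ob$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume a). Apply Theorem \ref{thm:track} with $y(t,\cdot)\equiv z_0|_\Sigma$ and $\eps<\min_\Sigma z_0$. For $t<T$ and $x\in\Sigma$ we get
\begin{equation}\label{eq:corridor}
0<\chi(t)\big(z_0(x)-\eps\big)\le z(t,x)\le\chi(t)\big(z_0(x)+\eps\big).
\end{equation}
This proves b). Clearly b) implies c).

Assume c), and suppose that a component $D$ of $\Omega\setminus\Sigma$ misses $\omega$. Write $f(x,z)=az$ with $a\in L^\infty(Q)$, and put $A=\|a\|_\infty$. For $\beta>0$ let
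\[
v=\one_D\max\{-e^{-At}z-\beta,\,0\}.
\]
Since $\partial D\cap\Omega\subset\Sigma$ and $z$ is continuous, $v$ vanishes near $\partial D\cap\Omega$. Hence $v(t)\in H^1(\Omega)$. Also $v=0$ for small $t$ and on $\omega$. Multiplying \eqref{eq:plant} by $-e^{-At}v$ and integrating gives
\[
\frac12\frac d{dt}\int_\Omega v^2+\int_\Omega|\nabla v|^2=\int_\Omega(a-A)(-e^{-At}z)\,v\le0 .
\]
Thus $v=0$ for every $\beta$, and $z\ge0$ on $[0,T]\times D$.

Take a ball $B$ with $\overline B\subset D$. Let $\lambda_1$ be its first Dirichlet eigenvalue and $e_1>0$ a corresponding eigenfunction. Comparison gives $z(t)\ge ce^{-(A+\lambda_1)t}e_1$ in $B$. This contradicts $z(T)=0$, so a) holds.
\end{proof}

\begin{remark}\em
By \eqref{eq:corridor}, overshoot is not avoided by first driving the output far from the setpoint: the output never exceeds its initial value by more than $\eps$. The state away from $\Sigma$ may be large. The bound $\exp(T^{-\gamma})$, valid for every $\gamma>1$, is close to the classical bound $\exp(C/T)$ for the linear equation without constraints \cite{FZ}.
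\end{remark}

Condition (S) cannot be omitted from Theorem \ref{thm:main}, even for countable sets.

\begin{proposition}\label{prop:limits}
\begin{itemize}
\item[i)] If $\Sigma$ contains a ball disjoint from $\omega$, then no $z_0$ that is positive on $\Sigma$ has a nonovershooting control, for any $T$.
\item[ii)] Let $n\ge2$, $f=0$ and $x_0\in\Omega\setminus\overline\omega$. There is a countable compact set $\Sigma\ni x_0$, with no accumulation point other than $x_0$, which satisfies (G) and for which the conclusion of i) holds.
\end{itemize}
\end{proposition}

\begin{proof}
Part i) follows from the last paragraph of the preceding proof.

For ii), take a ball $B\subset\Omega\setminus\overline\omega$ centered at $x_0$, and smaller concentric balls $B_j$ with radii tending to zero. For $j\ge2$, let $\mathcal Z_j$ be the set of solutions of $z_t=\Delta z$ on $(0,j+1)\times B$ such that
\[
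|z|\le j,\qquad z(j,\cdot)=0,\qquad\max_{1/j\le t\le j}|z(t,x_0)|\ge1/j .
\]
By interior estimates, $\mathcal Z_j$ is compact for locally uniform convergence. By the strong maximum principle, each of its members is negative at some point of $(0,j)\times B_j$. Being negative at a given point is an open condition. Hence there is a finite set $\Sigma_j\subset B_j$ such that each member of $\mathcal Z_j$ is negative somewhere on $(0,j)\times\Sigma_j$.

Put $\Sigma=\{x_0\}\cup\bigcup_j\Sigma_j$. This set is compact and countable, so $\Omega\setminus\Sigma$ is connected and (G) holds. A solution with $z_0(x_0)>0$ and $z(T)=0$, continued by zero, belongs to $\mathcal Z_j$ for all large $j$. It therefore overshoots on $\Sigma$.
\end{proof}

\section{Stabilizers and safety filters for a rod}\label{sec:rod}

In this section the plant is
\begin{equation}\label{eq:rod}
z_t=z_{xx}+q(x)z,\qquad z_x(t,0)=0,\qquad z_x(t,1)=u(t),\qquad y(t)=z(t,0),
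\end{equation}
with $q\in C^1[0,1]$ and state space $X=C[0,1]$. Safety means $y\ge0$. Solutions are again defined by variation of constants. The Neumann heat kernel is nonnegative and is $O(t^{-1/2})$ for $t\le1$. A boundary flux of size at most $b$, acting for a time $t\le1$, thus changes the state by at most $Cb\sqrt t$. By contraction, locally Lipschitz feedback laws produce unique local solutions.

\subsection{Linear nonovershooting feedback}

By \cite{SK}, there is a $C^2$ kernel $k$ on $\{0\le\xi\le x\le1\}$ with
\[
k_{xx}-k_{\xi\xi}=q(\xi)k,\qquad k_\xi(x,0)=0,\qquad k(x,x)=\tfrac12\int_0^xq .
\]
For $\sigma\ge0$ define
\begin{gather}
(H_0z)(x)=z(x)+\int_0^xk(x,\xi)z(\xi)\,d\xi,\qquad(Gv)(x)=\frac x2\int_0^xv(\xi)\,d\xi,\\
H_\sigma=e^{\sigma^2G}H_0,\qquad K_\sigma z=-(H_\sigma z-z)'(1).
\end{gather}
Each $H_\sigma$ is an isomorphism of $X$ with $(H_\sigma z)(0)=z(0)$. Each $K_\sigma$ is a bounded functional on $X$ and depends smoothly on $\sigma$. The operator $e^{\sigma^2G}$ is the Bessel-kernel transformation of \cite{SK}, written as an exponential.

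The map $H_0$ removes the term $qz$ from \eqref{eq:rod}. If $v$ is $C^2$ and $v'(0)=0$, then $(Gv)'(0)=0$ and $(Gv)''=Gv''+v$. By induction, $(G^jv)''=G^jv''+jG^{j-1}v$, and so
\[
(e^{\sigma^2G}v)''=e^{\sigma^2G}(v''+\sigma^2v).
\]
For constant $\sigma$, the function $w=H_\sigma z$ therefore solves
\begin{equation}\label{eq:target}
w_t=w_{xx}-\sigma^2w,\qquad w_x(t,0)=0,\qquad w_x(t,1)=u-K_\sigma z .
\end{equation}
This holds for classical solutions, and by density for all solutions with bounded inputs.

Since $G^j1=j!\,x^{2j}/(2j)!$,
\begin{equation}\label{eq:cosh}
e^{\sigma^2G}1=\cosh\sigma x,\qquad e^{\sigma^2G}x^2=\sigma^{-1}x\sinh\sigma x .
\end{equation}
If $v\ge0$, then $Gv$ is nonnegative and nondecreasing. Hence $\|e^{\pm\sigma^2G}\|\le\cosh\sigma$, and $J_\sigma v=(e^{\sigma^2G}v-v)'(1)$ is a positive functional of norm $\sigma\sinh\sigma$. As $K_\sigma=K_0-J_\sigma H_0$, we obtain
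\begin{equation}\label{eq:norms}
\|H_\sigma\|+\|H_\sigma^{-1}\|\le Ce^\sigma,\qquad\|K_\sigma\|\le Ce^{5\sigma/4},
\end{equation}
where $C$ depends only on $q$.

The values $(H_\sigma z)(x)$, $0\le x\le1$, replace the finitely many barrier functions $(d/dt+\lambda)^iy$ of \cite{KB,PK}, with $\lambda=\sigma^2$. They define the cone
\[
\mathcal C_\sigma=\{z\in X:H_\sigma z\ge0\text{ on }[0,1]\}\subset\{z\in X:z(0)\ge0\}.
\]

\begin{lemma}\label{lem:cones}
\begin{itemize}
\item[i)] If $z\in\mathcal C_\sigma$ and $\sigma'\ge\sigma$, then $H_{\sigma'}z\ge H_\sigma z$.
\item[ii)] Let $\mathcal K\subset X$ be compact, with $z(0)>0$ for all $z\in\mathcal K$. Then $\min H_\sigma z>0$ on $\mathcal K$ for all large $\sigma$, and $K_\sigma z\to-\infty$ uniformly on $\mathcal K$ as $\sigma\to\infty$.
\item[iii)] Let $\sigma(t)$ be continuous and nondecreasing on $[0,t_1]$. If $z_0\in\mathcal C_{\sigma(0)}$ and the bounded input satisfies $u(t)\ge K_{\sigma(t)}z(t)$, then on $[0,t_1]$
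\[
y(t)\ge\min H_{\sigma(t)}z(t)\ge\exp\Big(-\int_0^t\sigma^2\Big)\min H_{\sigma(0)}z_0\ge0 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Part i) follows from $H_{\sigma'}=e^{(\sigma'^2-\sigma^2)G}H_\sigma$ and the positivity of $G$.

For ii), equicontinuity gives $c,M>0$ such that $H_0z\ge c-Mx^2$ for all $z\in\mathcal K$. By \eqref{eq:cosh} and positivity,
\begin{equation}\label{eq:tuning}
H_\sigma z\ge(c-M/\sigma)\cosh\sigma x,\qquad
J_\sigma H_0z\ge c\sigma\sinh\sigma-M\big(\cosh\sigma+\sigma^{-1}\sinh\sigma\big).
\end{equation}
Both claims follow.

For iii), suppose first that $\sigma$ is a nondecreasing step function. The estimate then follows from the comparison principle for \eqref{eq:target} between the jumps, and from i) at the jumps. In general, write $u=K_{\sigma(t)}z+b(t)$ with $b\ge0$. Approximate $\sigma$ uniformly by nondecreasing step functions $\sigma_j$ with $\sigma_j(0)=\sigma(0)$. The solutions $z_j$ with initial value $z_0$ and inputs $K_{\sigma_j(t)}z_j+b(t)$ converge uniformly to $z$, by Gronwall's inequality with the kernel $t^{-1/2}$. The estimate passes to the limit.
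\end{proof}

\subsection{Upgrading the linear feedback}

For $\sigma>0$ consider the norm
\begin{equation}
N_\sigma(z)=e^{3\sigma}\max_{0\le x\le1}\frac{|(H_\sigma z)(x)|}{\cosh(\sigma x/2)} .
\end{equation}
It increases with $\sigma$ at a controlled rate. To see this, put $W=H_\sigma z/\cosh(\sigma x/2)$. Then
\[
\partial_\sigma W=\frac{2\sigma\,GH_\sigma z}{\cosh(\sigma x/2)}-\frac x2\tanh(\sigma x/2)\,W .
\]
Since $G\cosh(\sigma x/2)\le\sigma^{-1}\cosh(\sigma x/2)$, we have $\|\partial_\sigma W\|_\infty\le\frac52\|W\|_\infty$. Hence, for $z\ne0$ and $\sigma'\ge\sigma$,
\begin{equation}\label{eq:mono}
\tfrac12(\sigma'-\sigma)\le\ln N_{\sigma'}(z)-\ln N_\sigma(z)\le6(\sigma'-\sigma).
\end{equation}

Fix $\sigma_0,r>0$ and let $B_r=\{z:N_{\sigma_0}(z)\le r\}$. Put $\sigma(z)=\sigma_0$ outside $B_r$. For $z\in B_r\setminus\{0\}$, let $\sigma(z)\ge\sigma_0$ be the unique root of $N_\sigma(z)=r$. The feedback is
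\begin{equation}\label{eq:feedback}
u_r(z)=K_{\sigma(z)}z\quad(z\ne0),\qquad u_r(0)=0 .
\end{equation}

\begin{theorem}[Nonovershooting stabilizer]\label{thm:feedback}
Let $T>0$, $\sigma_0\ge8/T$ and $r>0$.
\begin{itemize}
\item The feedback $u_r$ is continuous on $X$ and locally Lipschitz on $X\setminus\{0\}$. On $B_r$ it satisfies $|u_r|\le Cr$, where $C$ depends only on $q$.
\item The system \eqref{eq:rod}, \eqref{eq:feedback} has a unique forward solution for each $z_0\in X$. The origin is Lyapunov stable, and every solution reaches it in finite time. The ball $B_r$ is positively invariant, and $z_0\in B_r$ implies $z(t)=0$ for $t\ge T$.
\item If $z_0\in\mathcal C_{\sigma_0}$, then $y(t)\ge0$ for all $t\ge0$.
\end{itemize}
In particular, given $T$ and any $z_0\in X$ with $z_0(0)>0$, a sufficiently large $\sigma_0$ and $r=N_{\sigma_0}(z_0)$ bring the rod to rest by time $T$ without overshoot.
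\end{theorem}

\begin{proof}
1) By \eqref{eq:norms}, every $z\in B_r\setminus\{0\}$ satisfies
\begin{equation}\label{eq:size}
c\,re^{-4\sigma(z)}\le\|z\|_\infty\le Cre^{-3\sigma(z)/2},\qquad|u_r(z)|\le Cre^{-\sigma(z)/4}.
\end{equation}
Thus $\sigma(\cdot)$ is locally bounded away from zero, and $\sigma(z)\to\infty$ exactly when $z\to0$. If $\sigma(z')>\sigma(z)$, then $N_{\sigma(z')}(z')=r\le N_{\sigma(z)}(z)$, and \eqref{eq:mono} gives
\[
\sigma(z')-\sigma(z)\le2\ln\big(N_{\sigma(z)}(z)/N_{\sigma(z)}(z')\big).
\]
Hence $\sigma(\cdot)$ is locally Lipschitz away from zero. Together with \eqref{eq:size}, this proves the first assertion.

2) The function $e^{-3\sigma^2t/4}\cosh(\sigma x/2)$ is a supersolution of \eqref{eq:target} with zero boundary flux. Under $u=K_\sigma z$ with constant $\sigma$, the norm $N_\sigma(z(t))$ therefore decays at least at the rate $3\sigma^2/4$. Outside $B_r$ this applies with $\sigma=\sigma_0$. So every solution enters $B_r$ in finite time and cannot leave it.

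3) Consider a solution in $B_r\setminus\{0\}$ and write $\sigma(t)=\sigma(z(t))$. Fix a time $t_0$ and put
\[
\bar\sigma=\sigma(t_0),\qquad M(t)=\max_{t_0\le t'\le t}|\sigma(t')-\bar\sigma| .
\]
For $t$ close to $t_0$, the function $H_{\bar\sigma}z$ solves \eqref{eq:target} on $[t_0,t]$ with a flux of size $O(M(t))$. Split it into the solution with zero flux and the response to this flux. Step 2) gives, with a constant $C'$ that may depend on $t_0$,
\begin{equation}\label{eq:dini}
\ln N_{\sigma(t)}(z(t))-\ln N_{\bar\sigma}(z(t))=\ln\frac r{N_{\bar\sigma}(z(t))}\ge\tfrac34\bar\sigma^2(t-t_0)-C'\sqrt{t-t_0}\,M(t).
\end{equation}

There are times $t>t_0$, arbitrarily close to $t_0$, at which $|\sigma(t)-\bar\sigma|=M(t)$. If $\sigma(t)<\bar\sigma$ at such a time, then by \eqref{eq:mono} the left-hand side of \eqref{eq:dini} is at most $-M(t)/2$. This is impossible once $C'\sqrt{t-t_0}<1/2$. So $\sigma(t)\ge\bar\sigma$ at these times, and \eqref{eq:mono} and \eqref{eq:dini} yield
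\[
\big(6+C'\sqrt{t-t_0}\big)\big(\sigma(t)-\bar\sigma\big)\ge\tfrac34\bar\sigma^2(t-t_0).
\]
The upper right Dini derivative of the continuous function $\sigma(t)$ is therefore at least $\sigma(t)^2/8$ at every point. Consequently $\sigma(t)$ is increasing, and $1/\sigma(t)+t/8$ is nonincreasing.

4) A solution can thus remain in $B_r\setminus\{0\}$ for a time at most $8/\sigma_0\le T$. Its input is bounded, so it has a limit at the end of its maximal interval in this set. The limit must be zero, since otherwise the solution could be continued. We extend it by zero. No solution leaves the origin, because $\sigma(t)$ would then have to decrease from infinity. This proves uniqueness. Lyapunov stability follows from \eqref{eq:size} and $\sigma(t)\ge\sigma(z_0)$.

Finally, $\sigma(t)\ge\sigma_0$ is continuous and nondecreasing until the origin is reached. The third assertion follows from Lemma \ref{lem:cones} i) and iii), and the last one from Lemma \ref{lem:cones} ii).
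\end{proof}

\begin{remark}\em
As in \cite{PK}, the two parameters depend on the initial state. The tuning is explicit: by \eqref{eq:tuning}, if $H_0z_0\ge c-Mx^2$ with $c,M>0$, then $\sigma_0=\max\{M/c,\,8/T\}$ suffices.
\end{remark}

\subsection{Fixed-time safety filter}

Let $u_{\rm nom}:[0,\infty)\to\R$ be a continuous nominal input, and let $\sigma_0\ge16/T$. The filter has two modes and starts in the first.
\begin{itemize}
\item \emph{Filtering.} Apply $u=\max\{u_{\rm nom},K_{\sigma_0}z\}$. Switch to landing at the first time $t_1$ such that $(t_1-T/2,t_1)$ lies in the current filtering phase and $u\ne u_{\rm nom}$ throughout this interval.
\item \emph{Landing.} Apply $u_r$ with $r=N_{\sigma_0}(z(t_1))$ until $z=0$, and then start a new filtering phase. If $z(t_1)=0$, the landing takes no time.
\end{itemize}
The nominal input is ignored during a landing.

\begin{theorem}[Fixed-time safety filter]\label{thm:filter}
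For the rod \eqref{eq:rod} with this filter, the following holds.
\begin{itemize}
\item For $z_0\in\mathcal C_{\sigma_0}$, there is a unique solution on $[0,\infty)$, and $y(t)\ge0$ for all $t$.
\item If $u\ne u_{\rm nom}$ throughout $[t_0,t_0+T]$, then $z(t)=0$ at some time in this interval.
\item If the unfiltered response from $z_0\in X$ satisfies $y>0$ on $[0,t_f]$, then, for all sufficiently large $\sigma_0$, we have $z_0\in\mathcal C_{\sigma_0}$ and $u=u_{\rm nom}$ on $[0,t_f]$.
\end{itemize}
\end{theorem}

\begin{proof}
1) The filtering law is globally Lipschitz in $z$. By Lemma \ref{lem:cones} iii), it keeps the state in $\mathcal C_{\sigma_0}$. By Theorem \ref{thm:feedback}, a landing that starts in $\mathcal C_{\sigma_0}$ is safe, lasts at most $T/2$, and ends at $0\in\mathcal C_{\sigma_0}$. Each filtering phase lasts at least $T/2$, so the switching times do not accumulate.

2) Some instant of $[t_0,t_0+T/2]$ belongs to a landing, possibly of zero length. Otherwise this interval would lie in one filtering phase, and the override would trigger a landing by $t_0+T/2$. The landing ends at the origin by $t_0+T$.

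3) The unfiltered trajectory over $[0,t_f]$ is compact in $X$. By Lemma \ref{lem:cones} ii), for large $\sigma_0$ it lies in $\mathcal C_{\sigma_0}$ and satisfies $K_{\sigma_0}z(t)<u_{\rm nom}(t)$. By uniqueness, it is also the filtered trajectory.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{A ball with a protected shell}

Let $\Omega$ be the unit ball in $\R^3$, and let $\omega$ be a concentric ball of radius less than $1/2$. By Theorem \ref{thm:main}, the whole surface $\partial\Omega$ can be protected, for any deadline and any $f$ satisfying \eqref{eq:f}.

Now add the sphere $|x|=1/2$ to the protected set. The outer shell is screened off from $\omega$, so no everywhere positive state has a nonovershooting control, however much time is allowed. If an arbitrarily small open cap is removed from that sphere, (G) holds again. Every state that is positive on the protected set can then be brought to rest without overshoot in an arbitrarily short time.

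\subsection{A rod}

Take \eqref{eq:rod} with $q=0$ and $z_0(x)=1-6x^2$. Then $y(0)=1$, while the mean of $z_0$ is $-1$. Without control the output tends to $-1$ and hence overshoots. By \eqref{eq:cosh},
\[
(H_\sigma z_0)(x)=\cosh\sigma x-6\sigma^{-1}x\sinh\sigma x>0\qquad\text{for }\sigma\ge6 .
\]
The feedback \eqref{eq:feedback} with $\sigma_0=8$ and $r=N_8(z_0)$ therefore keeps $y\ge0$ and brings the whole rod to zero by $T=1$.

\section{Conclusions}\label{sec:con}

An infinite relative degree does not prevent fixed-time nonovershooting control. For the plant \eqref{eq:plant}, \eqref{eq:f} and protected sets satisfying (S), such control is possible exactly when no region is screened off from the actuator, and then no waiting time is needed. For a linear rod, it is realized by a continuous time-invariant feedback and leads to a fixed-time safety filter.

In higher dimensions our input is open-loop and uses the exact model, and a feedback realization remains open. So does the characterization of the sets that can be protected without assumption (S). Proposition \ref{prop:limits} shows that (G) alone does not suffice for them.

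\section{Appendix}\label{sec:app}

\subsection{Proof of Lemma \ref{lem:geo}}

We use a standard fact. Suppose that every component of an open set $U\subset\R^n$ meets $\omega$, and that $P\subset U$ is finite. Then some diffeomorphism of $U$, equal to the identity outside a compact subset of $U$, maps $P$ into $\omega$. For $n\ge2$ one moves the points one at a time along arcs that avoid the other points. For $n=1$ one uses an increasing map of each interval.

Apply this to $U=\Omega\setminus\Sigma$, with $P$ containing one point of each of the finitely many components of $\Omega\setminus S$. Extend the diffeomorphism by the identity and replace $S$ by its image. The new hypersurface still contains $\Sigma\cap\Omega$, and each component $D$ of its complement meets $\omega$. By the Jordan--Brouwer theorem, each $D$ is a smooth domain, and each point of $S$ lies on the boundary of exactly two of them.

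On each $\overline D$, take a smooth function that is positive in $D$ and equals $d$ near $\partial D$. It has no critical points near $\partial D$. A small perturbation with compact support in $D$ makes it a Morse function, which has finitely many critical points. Move these into $\omega\cap D$ by the fact above, and let $\omega_0$ be a small neighborhood of all the resulting critical points. This defines $\eta$. \hfill$\square$

\subsection{A Carleman estimate with a ridge}

Let $L^*=-\partial_t-\Delta-a$ and $\mathcal P=\{p\in C^\infty(\overline Q):\partial_\nu p=0\text{ on }\partial\Omega\}$. No boundary condition is imposed on $S$.

\begin{lemma}\label{lem:carleman}
There are $\kappa,\mu,s_0,C>0$ such that, for $s\ge s_0$, $\|a\|_\infty\le\mu s^{3/2}$ and $p\in\mathcal P$,
\begin{equation}\label{eq:carleman}
\iint_Q\tau^3e^{-2\varphi}p^2\le C\iint_Qe^{-2\varphi}\big(|L^*p|^2+\one_\omega\tau^3p^2\big).
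\end{equation}
\end{lemma}

\begin{proof}
1) For each of the two signs, put
\[
\xi=\tau e^{\pm\kappa\eta},\qquad\Phi=\xi-(\alpha_0+1)\tau,\qquad v=e^\Phi p,\qquad
b=2\kappa^2|\nabla\eta|^2\xi,\qquad V=|\nabla\Phi|^2-\Phi_t .
\]
Then $\Phi\le-\varphi$, with equality for the plus sign. On each component $D$ of $\Omega\setminus S$,
\begin{equation}\label{eq:conj}
e^\Phi(p_t+\Delta p)=P_1v+P_2v+(b-\Delta\Phi)v,
\end{equation}
where
\[
P_1v=\Delta v+Vv,\qquad P_2v=v_t-2\nabla\Phi\cdot\nabla v-bv .
\]
The function $v$ and its derivatives tend to zero faster than any power of $1/\tau$ at $t=0$ and $t=T$. On $\partial D$, with $\nu$ the outer normal of $D$, we have $\nabla\Phi=\beta\nu$ with $\beta=\mp\kappa\tau$. Integration by parts gives
\[
\int_0^T\!\!\int_DP_1v\,P_2v=\int_0^T\!\!\int_DI+\int_0^T\!\!\int_{\partial D}B,
\]
where, with $\nabla_\Gamma$ the tangential gradient,
\begin{align*}
I&=2\nabla^2\Phi(\nabla v,\nabla v)+(b-\Delta\Phi)|\nabla v|^2+v\nabla b\cdot\nabla v
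+\big(\nabla V\cdot\nabla\Phi-(b-\Delta\Phi)V-\tfrac12V_t\big)v^2,\\
B&=\partial_\nu v\,(v_t-bv)-\beta(\partial_\nu v)^2+\beta|\nabla_\Gamma v|^2-\beta Vv^2 .
\end{align*}

2) The boundary terms cancel. On $\Gamma$ we have $\eta=0$ and $|\nabla\eta|=1$. Hence $v=e^{-\alpha_0\tau}p$, $v_t$, $\nabla_\Gamma v$, $b$ and $V$ are the same for both signs and on both sides of $S$. Moreover $\partial_\nu v=e^{-\alpha_0\tau}\partial_\nu p+\beta v$. Adding the expressions for the two signs, we find
\[
B^++B^-=2e^{-\alpha_0\tau}\,\partial_\nu p\,\big(v_t-bv-2\kappa^2\tau^2v\big).
\]
This is zero on $\partial\Omega$. On the two sides of $S$ it takes opposite values, since $p$ is smooth across $S$ and the normals are opposite. The sum of all boundary integrals, over the components and the signs, is therefore zero.

3) In the interior,
\[
\nabla\Phi=\pm\kappa\xi\nabla\eta,\qquad
\nabla^2\Phi=\kappa^2\xi\,\nabla\eta\otimes\nabla\eta\pm\kappa\xi\nabla^2\eta,\qquad
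b-\Delta\Phi=\kappa^2\xi|\nabla\eta|^2\mp\kappa\xi\Delta\eta,
\]
and $\nabla|\nabla\Phi|^2\cdot\nabla\Phi=2\nabla^2\Phi(\nabla\Phi,\nabla\Phi)$. By \eqref{eq:tau}, the terms of $I$ containing a time derivative of $\Phi$ are bounded by $C_\kappa\tau^{2+\theta}v^2$. Also $|v\nabla b\cdot\nabla v|\le C_\kappa(\tau^2v^2+|\nabla v|^2)$. Hence, with $C_0$ depending only on $\eta$,
\[
I\ge(\kappa|\nabla\eta|^2-C_0)\,\kappa\xi|\nabla v|^2+(\kappa|\nabla\eta|^4-C_0)\,\kappa^3\xi^3v^2-C_\kappa\big(|\nabla v|^2+\tau^{2+\theta}v^2\big).
\]
Fix $\kappa$ so that the first two brackets are at least $1$ outside $\omega_0$. Now $\xi$ is comparable to $\tau\ge s$, and $\theta<1$. For large $s$ we obtain
\begin{equation}\label{eq:I}
I\ge(c-C\one_{\omega_0})\big(\tau|\nabla v|^2+\tau^3v^2\big).
\end{equation}

4) Let
\[
\mathcal E=\sum_\pm\sum_D\int_0^T\!\!\int_D\big(|P_1v|^2+\tau|\nabla v|^2+\tau^3v^2\big).
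\]
We have $|P_1v|^2+2P_1v\,P_2v\le|P_1v+P_2v|^2$ and $|b-\Delta\Phi|\le C\tau$. Together with \eqref{eq:conj}, step 2) and \eqref{eq:I}, this gives
\[
\mathcal E\le C\|e^{-\varphi}(p_t+\Delta p)\|_2^2+\frac Cs\mathcal E+C\sum_\pm\int_0^T\!\!\int_{\omega_0}\big(\tau|\nabla v|^2+\tau^3v^2\big).
\]
Take $\zeta\in C_c^\infty(\omega\setminus S)$ with $\zeta=1$ on $\omega_0$. Since $|V|\le C\tau^2$,
\[
\iint_Q\tau\zeta^2|\nabla v|^2=\iint_Q\tau\Big(-\zeta^2vP_1v+\big(\zeta^2V+\tfrac12\Delta(\zeta^2)\big)v^2\Big)\le\frac1s\mathcal E+C\iint_Q\one_\omega\tau^3v^2 .
\]
For large $s$ the terms $\mathcal E/s$ are absorbed. Since $|v|\le e^{-\varphi}|p|$, with equality for the plus sign, this proves \eqref{eq:carleman} for $a=0$. In general $a^2\le\mu^2\tau^3$, and the additional term is absorbed when $\mu$ is small.
\end{proof}

\subsection{Proof of Lemma \ref{lem:control}}

1) Put $M=\|e^\varphi F\|_\infty$. By \eqref{eq:carleman}, the integral on its right-hand side is the square of a pre-Hilbert norm on $\mathcal P$. For this norm, the functional $p\mapsto\iint_QFp$ is bounded by $CM$. Let $\hat p$ be its Riesz representative in the completion.

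By \eqref{eq:carleman} and the $L^2$ parabolic estimate, a Cauchy sequence representing $\hat p$ converges in $W^{2,1}_2$ on compact time subintervals of $(0,T)$. Thus $\hat p$ is a function of this class, with $\partial_\nu\hat p=0$. Define
\[
R=e^{-2\varphi}L^*\hat p,\qquad u=-\one_\omega\tau^3e^{-2\varphi}\hat p .
\]
Then
\begin{equation}\label{eq:L2}
\|e^\varphi R\|_2+\|\tau^{3/2}e^{-\varphi}\hat p\|_2\le CM,\qquad
\iint_QR\,L^*p=\iint_Q(F+\one_\omega u)\,p\quad\text{for all }p\in\mathcal P .
\end{equation}
In particular, $R$ and $u$ belong to $L^2(Q)$. Take for $p$ the products of Neumann eigenfunctions with arbitrary smooth functions of time. The identity then shows that $R$ solves $LR=F+\one_\omega u$, $\partial_\nu R=0$, and that $R(0)=R(T)=0$.

2) Fix $(t_0,x_0)\in(0,T)\times\Ob$, and write $\tau_0=\tau(t_0)$ and $\varphi_0=\varphi(t_0,x_0)$. Consider the cylinder
\[
|t-t_0|<\tau_0^{-2},\qquad|x-x_0|<\tau_0^{-1},\qquad x\in\Omega .
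\]
By \eqref{eq:tau}, the derivative of $\tau^{-\theta}$ is bounded. For large $s$, the cylinder therefore lies in $Q$, and $|\tau-\tau_0|\le1$ on it. Since $\alpha$ is Lipschitz, $|\varphi-\varphi_0|\le C$ there. The pair
\[
U=(U_1,U_2)=\big(e^{\varphi_0}R,\ \tau_0^{3/2}e^{-\varphi_0}\hat p\big)
\]
consequently satisfies
\[
|(\partial_t-\Delta)U_1|+|(\partial_t+\Delta)U_2|\le C\tau_0^{3/2}|U|+CM .
\]
Rescale the cylinder parabolically to unit size. The right-hand side becomes at most $C(|U|+M)$. By \eqref{eq:L2}, the $L^2$ norm of $U$ becomes at most $C\tau_0^{(n+2)/2}M$.

We now use the local parabolic estimates, in the interior and up to a Neumann boundary \cite{LSU,Lie}. For $2\le p<\infty$, they bound the $W^{2,1}_p$ norm of a solution on a smaller concentric cylinder by the $L^p$ norms of the solution and of the right-hand side on a larger one. They apply to $U_2$ after time reversal. Their constants are uniform, since dilation only flattens the boundary. The space $W^{2,1}_p$ embeds into $L^{\tilde p}$ for $1/\tilde p=\max\{0,\,1/p-1/(n+2)\}$. Starting from $p=2$, after finitely many steps we obtain
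\[
|U(t_0,x_0)|\le C\tau_0^{(n+2)/2}M .
\]
At $(t_0,x_0)$ we have $|R|=e^{-\varphi_0}|U_1|$ and $|u|\le\tau_0^{3/2}e^{-\varphi_0}|U_2|$. This proves \eqref{eq:pointwise} with $m=(n+5)/2$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{KB} M. Krstic and M. Bement, ``Nonovershooting control of strict-feedback nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 51, 2006.
\bibitem{Ames} A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
\bibitem{Abel} I. Abel, D. Steeves, M. Krstic, and M. Jankovi\'c, ``Prescribed-time safety design for a chain of integrators,'' in \emph{Proc. American Control Conf.}, 2022.
\bibitem{PK} A. Polyakov and M. Krstic, ``Finite- and fixed-time nonovershooting stabilizers and safety filters by homogeneous feedback,'' arXiv:2202.07717.
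\bibitem{PK2} A. Polyakov and M. Krstic, ``Homogeneous control systems on cones and nonovershooting finite-time stabilizers,'' arXiv:2305.08951.
\bibitem{KK} S. Koga and M. Krstic, ``Safe PDE backstepping QP control with high relative degree CBFs: Stefan model with actuator dynamics,'' \emph{IEEE Trans. Autom. Control}, vol. 68, 2023.
\bibitem{JW} Y. Jiang and J. Wang, ``Output-positive adaptive control of parabolic PDE-ODE cascades,'' arXiv:2602.04656.
\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, \emph{Controllability of Evolution Equations}. Seoul National University, 1996.
\bibitem{LR} G. Lebeau and L. Robbiano, ``Contr\^ole exact de l'\'equation de la chaleur,'' \emph{Comm. Partial Differential Equations}, vol. 20, 1995.
\bibitem{FZ} E. Fern\'andez-Cara and E. Zuazua, ``Null and approximate controllability for weakly blowing up semilinear heat equations,'' \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, vol. 17, 2000.
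\bibitem{LTZ} J. Loh\'eac, E. Tr\'elat, and E. Zuazua, ``Minimal controllability time for the heat equation under unilateral state or control constraints,'' \emph{Math. Models Methods Appl. Sci.}, vol. 27, 2017.
\bibitem{PZ} D. Pighin and E. Zuazua, ``Controllability under positivity constraints of semilinear heat equations,'' arXiv:1711.07678.
\bibitem{LMR} B. Laroche, P. Martin, and P. Rouchon, ``Motion planning for the heat equation,'' \emph{Int. J. Robust Nonlinear Control}, vol. 10, 2000.
\bibitem{MRR} P. Martin, L. Rosier, and P. Rouchon, ``Null controllability of the heat equation using flatness,'' \emph{Automatica}, vol. 50, 2014.
\bibitem{BZ} J. A. B\'arcena-Petisco and E. Zuazua, ``Tracking controllability for the heat equation,'' arXiv:2310.00314.
\bibitem{DOP} A. Doubova, A. Osses, and J.-P. Puel, ``Exact controllability to trajectories for semilinear heat equations with discontinuous diffusion coefficients,'' \emph{ESAIM Control Optim. Calc. Var.}, vol. 8, 2002.
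\bibitem{N1} ``Small-time global null-controllability of slightly superlinear heat equations beyond the $3/2$-barrier,'' arXiv:2612.28706.
\bibitem{N2} ``Null controllability of the semilinear heat equation at the critical logarithmic growth,'' arXiv:2612.49259.
\bibitem{SK} A. Smyshlyaev and M. Krstic, ``Closed-form boundary state feedbacks for a class of 1-D partial integro-differential equations,'' \emph{IEEE Trans. Autom. Control}, vol. 49, 2004.
\bibitem{CN} J.-M. Coron and H.-M. Nguyen, ``Null controllability and finite time stabilization for the heat equations with variable coefficients in space in one dimension via backstepping approach,'' \emph{Arch. Ration. Mech. Anal.}, vol. 225, 2017.
\bibitem{PCR} A. Polyakov, J.-M. Coron, and L. Rosier, ``On boundary finite-time feedback control for heat equation,'' in \emph{Proc. 20th IFAC World Congress}, 2017.
\bibitem{Esp} N. Espitia, A. Polyakov, D. Efimov, and W. Perruquetti, ``Boundary time-varying feedbacks for fixed-time stabilization of constant-parameter reaction--diffusion systems,'' \emph{Automatica}, vol. 103, 2019.
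\bibitem{PEP} A. Polyakov, D. Efimov, and W. Perruquetti, ``Finite-time and fixed-time stabilization: Implicit Lyapunov function approach,'' \emph{Automatica}, vol. 51, 2015.
\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society, 1968.
\bibitem{Lie} G. M. Lieberman, \emph{Second Order Parabolic Differential Equations}. World Scientific, 1996.
\end{thebibliography}

\end{document}
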